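# Two Fuzzy Hypotheses Are Tight up to Logarithms of the Metric Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

A minimax lower bound for estimating a distance, such as the Maximum Mean Discrepancy (MMD), implies a lower bound for estimating the distribution in that distance. We prove a general converse. Consider any statistical model with a metric loss, whose parameter set has an $\eta$-net of $M$ points. If the distance to every subset of the net can be estimated with risk $\epsilon$ from one data set, then the parameter can be estimated with risk $\eta+O(\epsilon\log\log M)$ from $O(\log\log M)$ independent data sets. The standard reductions lose a factor $\log M$. For dominated models, we deduce that the method of two fuzzy hypotheses yields the minimax rate, up to $\eta$ and to factors polynomial in $\log\log M$ in accuracy and sample size. Both results come from a reduction for decision problems with finitely many actions. For general losses, we show that its cost in accuracy is optimal over a wide range of the number of data sets. Finally, for integral probability metrics over all distributions, no logarithm is needed. For every countable uniformly bounded function class and every sample size, some finite subclass defines a distance whose minimax risk is within an absolute constant of the worst-case uniform convergence rate of the whole class.

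## 1 Introduction

Distances between probability measures appear in statistics both as losses and as quantities to be estimated. Many of them are *integral probability metrics* (IPMs),

$$\gamma_{\mathcal F}(P,Q)=\sup_{f\in\mathcal F}\Big|\int f\,d(P-Q)\Big|.$$

Examples include the total variation and Kantorovich distances, and MMD, for which $\mathcal F$ is the unit ball of a reproducing kernel Hilbert space.

Tolstikhin, Sriperumbudur and Schölkopf [21] found the minimax rate for estimating MMD with radial kernels. They used the method of *two fuzzy hypotheses*, which compares two priors whose data distributions are close. They noted that their bound for this single number recovers part of the lower bounds of [20] for the entire kernel mean embedding. They also asked whether the rates of the empirical estimators of other IPMs [18] are optimal. The observation and the question raise the same issue: *when an object is hard to estimate in a distance, must some distance to it be hard to estimate as well?*

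**Estimation under a distance.** Lower bounds for an entire parameter are usually obtained from many hypotheses, through the lemmas of Fano and Assouad [22, Chapter 2]. General matching upper bounds require the loss to be tied to the Hellinger or Kullback–Leibler geometry of the model [3, 12, 25].

For an arbitrary metric, the construction of Le Cam and Birgé still produces an estimator from tests between pairs of balls, but the tests must survive a union bound over a net. Starting from tests with constant error, this multiplies the sample size by the entropy $\log M$ of the net, or by a local version of it. In nonparametric problems this factor is typically a power of the sample size $n$.

**Estimation of a distance.** For real functionals, two-hypothesis bounds are known to be tight in considerable generality [5, 17]. For MMD, the bound of [21] has been extended to general kernels in [4]. Estimating the distance is known to be nearly as hard as estimating the distribution for Besov IPMs [13] and for Wasserstein distances [15]. Related results cover neural network distances [8] and the evaluation of generative models [1].

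These results use the structure of a particular model, and the phenomenon is not universal. The Euclidean distance from a Gaussian mean in $\mathbb R^d$ to a given point can be estimated with error of order $d^{1/4}n^{-1/2}$, whereas the error for the mean itself is $d^{1/2}n^{-1/2}$. Similar gaps underlie property testing [7] and the estimation of learnability [10].

**Contributions.** We show that such polynomial gaps disappear once distances to *sets* are considered, in every model whose entropy grows at most polynomially.

- Theorem 1 treats any decision problem with $M$ actions. It turns estimators of the optimal value over each subset of actions into a decision rule, losing a factor $O(\log\log M)$ in accuracy and in sample size.
- Theorem 2, our main result, applies this to an arbitrary totally bounded metric. For dominated models, it shows that two fuzzy hypotheses are nearly tight for estimating the *entire parameter*. No convexity is assumed, nor any relation between the metric and the likelihood.
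- Theorem 3 shows that the double logarithm in Theorem 1 is necessary for general losses.
- Theorem 4 returns to IPMs over all distributions. It shows that the empirical rate is minimax optimal up to an absolute constant for a suitable finite subclass, which depends on the sample size.

The results are stated in Section 2 and proved in Section 3. Auxiliary facts are in the appendix.

**Notation.** A *model* is a family $(\mathbb P_\theta)_{\theta\in\Theta}$ of laws of a *data set* $D$. Typically $D$ is an i.i.d. sample of size $n$, so that $t$ independent data sets form a sample of size $tn$. Procedures may be randomized. We write $\mathrm{TV}$ for the total variation distance and $P_n$ for the empirical measure. The letters $c,C$ denote positive absolute constants.

## 2 Main results

Let $A$ be a set of $M\ge2$ actions and let $L:\Theta\times A\to\mathbb R$ be a loss. Each nonempty $S\subseteq A$ defines a functional

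$$F_S(\theta)=\min_{a\in S}L(\theta,a).$$

We compare the minimax risk of the hardest of these functionals, given one data set, with the minimax regret, given $t$ data sets:

$$\mathsf V=\max_S\inf_{\hat F}\sup_\theta\mathbb E_\theta|\hat F(D)-F_S(\theta)|,\qquad \mathsf R_t=\inf_{\hat a}\sup_\theta\mathbb E_\theta\big[L(\theta,\hat a(D_1,\dots,D_t))-F_A(\theta)\big].$$

For an integer $K\ge2$, put

$$J=1+\lceil\log_K\log_2M\rceil,\qquad \ell=2+\log_2\log_2M, \tag{1}$$

so that $J\le\ell$.

**Theorem 1.** *For each nonempty $S\subseteq A$, let $\hat F_S$ be an estimator based on one data set. For every integer $K\ge2$ there is a rule $\hat a$, based on $4KJ$ independent data sets, with the following property. For all $\theta$ and $\epsilon>0$, writing $\delta=\max_S\mathbb P_\theta\{|\hat F_S-F_S(\theta)|>\epsilon\}$,*

$$\mathbb P_\theta\{L(\theta,\hat a)-F_A(\theta)>2J\epsilon\}\le J(28\delta)^{2K}, \tag{2}$$

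$$\mathbb E_\theta[L(\theta,\hat a)-F_A(\theta)]\le75J\max_S\mathbb E_\theta|\hat F_S-F_S(\theta)|. \tag{3}$$

*In particular, $\mathsf R_{4KJ}\le75J\,\mathsf V$.*

We make three remarks.

*(a)* Bisection of $A$ uses about $\log M$ data sets, and so does a union bound over single actions. Theorem 1 with $K=2$ uses $O(\log\log M)$ data sets and loses $O(\log\log M)$ in accuracy. For fixed $b>0$, the choice $K\approx(\log M)^b$ loses only a constant in accuracy and uses $O((\log M)^b)$ data sets.

*(b)* The rule is built explicitly from the estimators $\hat F_S$, although it is not computationally efficient. Its guarantees hold at each $\theta$ separately.

*(c)* Taking $L((P,Q),f)=-|\int f\,d(P-Q)|$ gives $F_S=-\gamma_S$. Thus, in any model, estimators of the IPMs generated by the subclasses of a finite class yield a nearly optimal witness function.

Now let $\rho$ be a finite-valued pseudometric on $\Theta$, and let

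$$\mathsf E_t=\inf_{\hat\theta}\sup_\theta\mathbb E_\theta\,\rho(\hat\theta(D_1,\dots,D_t),\theta).$$

Let $s^*$ be the supremum of all $s\ge0$ for which there are finitely supported priors $\mu_0,\mu_1$ on $\Theta$ with

$$\rho(\operatorname{supp}\mu_0,\operatorname{supp}\mu_1)\ge2s,\qquad \mathrm{TV}\Big(\int\mathbb P_\theta\,d\mu_0,\int\mathbb P_\theta\,d\mu_1\Big)\le\frac12. \tag{4}$$

This is the best lower bound that such a pair of fuzzy hypotheses can certify.

**Theorem 2.** *Suppose that $A\subseteq\Theta$ is an $\eta$-net of $(\Theta,\rho)$ with $M\ge2$ points. Take $L=\rho$, so that $F_S(\theta)=\rho(\theta,S)$. Let $K\ge2$ and let $J$ be as in (1).*

*(i) For every model,*

$$\mathsf V\le\mathsf E_1\qquad\text{and}\qquad \mathsf E_{4KJ}\le\eta+75J\,\mathsf V .$$

*(ii) For $0<s<s^*$, every estimator based on one data set has $\sup_\theta\mathbb P_\theta\{\rho(\hat\theta,\theta)\ge s\}\ge1/4$. Conversely, if the model is dominated by a $\sigma$-finite measure and $s>s^*$, then some estimator based on $192KJ$ data sets satisfies*

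$$\sup_\theta\mathbb P_\theta\{\rho(\hat\theta,\theta)>\eta+200Js\}\le Je^{-K}. \tag{5}$$

*(a)* With $K=\lceil\log(10\ell)\rceil$, the probability in (5) is at most $1/10$. The estimator then uses $O(\ell\log\ell)$ data sets and has error $\eta+O(\ell s)$. Up to these losses, any minimax probability lower bound, however it was obtained, can also be proved with two priors.

*(b)* Suppose that the data are i.i.d. and that the entropy of $\Theta$ is at most polynomial in $1/\eta$. If the distances to finite sets can be estimated uniformly at rate $n^{-a}$, then part (i) estimates $\theta$ at rate $n^{-a}(\log n)^{1+a}$. The two problems therefore have the same polynomial exponent. This covers every IPM on every family of distributions with polynomial entropy.

*(c)* One data set is not enough. Let $\Theta=\{0,1\}^d$ with the normalized Hamming distance. Let $D$ list $\theta$ and an independent uniform point $\theta'$, in random order. Under the uniform prior the two points are exchangeable, so $\mathsf E_1\ge1/4$. For a 1-Lipschitz $F$ with mean $\bar F$, report whichever of $F(\theta),F(\theta')$ is farther from $\bar F$. The error is at most $2|F(\theta')-\bar F|$, and $\operatorname{Var}F(\theta')\le1/(4d)$. Hence $\mathsf V\le d^{-1/2}$, while $\log_2M=d$.

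The next result shows that the loss of accuracy in Theorem 1 is real.

**Theorem 3.** *For all integers $t\ge1$ and $h\ge2$ there are a finite model and a loss with $\log_2M\le(80t)^h$ such that $\mathsf V\le2$ and $\mathsf R_t\ge h/3$.*

Combine this with Theorem 1 for $K=\lfloor\sqrt t\rfloor$. Whenever $16\ell^2\le t\le\sqrt{\log_2M}/80$, the largest possible ratio $\mathsf R_t/\mathsf V$ over problems with at most $M$ actions is of exact order

$$\frac{\log\log M}{\log t}.$$

The loss in Theorem 3 is not a metric, so this does not establish the sharpness of Theorem 2.

Finally, we consider IPMs when the model contains all distributions on a measurable space. Put

$$\mathsf U_n(\mathcal F)=\sup_P\mathbb E\,\gamma_{\mathcal F}(P_n,P),\qquad \mathsf M_{n,m}(\mathcal G)=\inf_{\hat F}\sup_{P,Q}\mathbb E_{P^n\times Q^m}|\hat F-\gamma_{\mathcal G}(P,Q)|.$$

**Theorem 4.** *Let $\mathcal F$ be a nonempty, countable, uniformly bounded class of measurable functions. For every $n$ there is a finite subclass $\mathcal G\subseteq\mathcal F$ such that, for all $m\ge n$,*

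$$c\,\mathsf U_n(\mathcal F)\le\mathsf M_{n,m}(\mathcal G)\le2\,\mathsf U_n(\mathcal F).$$

*The empirical estimator $\gamma_{\mathcal G}(P_n,Q_m)$ achieves the upper bound.*

One cannot always take $\mathcal G=\mathcal F$. For total variation on $n$ symbols, the minimax risk is of order $(\log n)^{-1/2}$ [9], while $\mathsf U_n$ is of constant order.

Theorem 4 shows that every such gain is unstable. For $0<\alpha\le1$, the distance $\gamma_{\mathcal F}+\alpha\gamma_{\mathcal G}$ is an IPM within a factor $1+\alpha$ of $\gamma_{\mathcal F}$. The difference of the two IPMs is $\alpha\gamma_{\mathcal G}$, so at least one of them has minimax risk at least $c\alpha\,\mathsf U_n(\mathcal F)/2$.

## 3 Proofs

We use two classical results. The first is the total variation form of the method of two fuzzy hypotheses [22, Theorem 2.15].

**Theorem 5.** *Let $\mu_0,\mu_1$ be priors with $\mu_0(F\le u)\ge1-\beta_0$ and $\mu_1(F\ge u+2s)\ge1-\beta_1$, where $s>0$. If the two data distributions are within $\beta$ in total variation, then*

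$$\inf_{\hat F}\sup_\theta\mathbb P_\theta\{|\hat F-F(\theta)|\ge s\}\ge\frac{1-\beta-\beta_0-\beta_1}{2}.$$

The second is Le Cam's minimax theorem for tests; see [11].

**Theorem 6.** *Let $\Theta_0,\Theta_1$ be nonempty subsets of a dominated model. Suppose that every finite mixture over $\Theta_0$ is at total variation distance at least $\beta$ from every finite mixture over $\Theta_1$. Then some test $\phi$ with values in $[0,1]$ satisfies $\inf_{\Theta_1}\mathbb E_\theta\phi-\sup_{\Theta_0}\mathbb E_\theta\phi\ge\beta$.*

### 3.1 Proof of Theorem 1

We shrink a list of candidate actions. If inserting the best action into a small random set rarely lowers its estimated value, then that random set is already nearly optimal. Otherwise the best action is influential, and few actions can be influential. Multiplicative weights [14] turn this alternative into a much shorter list. Recursions of depth $\log\log M$ are familiar from parallel and imprecise maximum finding [2, 23].

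Any random seeds used by the estimators $\hat F_S$ are regarded as part of $D$. For a tuple $z$ of actions, $\hat F_z$ and $F_z$ refer to the set of its entries. Fix $\theta$ and $\epsilon$ for the analysis. The construction uses neither.

**One step.** The input is a probability vector $q$ on a list $B\subseteq A$, an integer $\lambda\ge1$, and a fresh data set $D$. Let $Z=(Z_1,\dots,Z_\lambda)$ have i.i.d. entries with law $q$, and let $\Pr_Z$ denote probability over $Z$ with $D$ fixed. Let $\tau$ be the smallest median of $\hat F_Z(D)$ under $\Pr_Z$, and define

$$g(a)=\Pr\nolimits_Z\{\hat F_{(a,Z_2,\dots,Z_\lambda)}(D)\ge\tau\},\qquad \Phi=\{a\in B:g(a)<1/4\}.$$

We call the actions in $\Phi$ *flagged*. The step returns $\Phi$, together with the set $S$ of entries of a tuple drawn from the law of $Z$ conditioned on $\hat F_Z(D)\le\tau$. We claim that

$$q(\Phi)\le4/\lambda\quad\text{for every }D, \tag{6}$$

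$$\mathbb P_\theta\{a\notin\Phi,\ F_S(\theta)>L(\theta,a)+2\epsilon\}\le6\delta\quad\text{for every }a\in B. \tag{7}$$

To prove (6), let $I=\mathbf 1\{\hat F_Z(D)\ge\tau\}$. Its mean over $Z$ is at least $1/2$, and by symmetry its conditional mean given $Z_i$ is $g(Z_i)$. The centered variables $g(Z_i)$ are the projections of $I$ onto $\lambda$ mutually orthogonal subspaces. Hence

$$\lambda\operatorname{Var}g(Z_1)\le\operatorname{Var}I\le1/4.$$

Chebyshev's inequality gives $q(\Phi)\le16\operatorname{Var}g(Z_1)\le4/\lambda$.

To prove (7), suppose first that $a\notin\Phi$ and $\tau>L(\theta,a)+\epsilon$. Every tuple containing $a$ has value at most $L(\theta,a)$. Therefore the estimate for $(a,Z_2,\dots,Z_\lambda)$ errs by more than $\epsilon$ with $\Pr_Z$-probability at least $1/4$. The expectation of this error probability over $D$ is at most $\delta$. By Markov's inequality, this case has probability at most $4\delta$.

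Suppose instead that $\tau\le L(\theta,a)+\epsilon$ and $F_S(\theta)>L(\theta,a)+2\epsilon$. Then $F_S(\theta)-\hat F_S(D)>\epsilon$. Given $D$, the tuple defining $S$ has density at most $2$ with respect to the law of $Z$. This case thus has probability at most $2\delta$, and (7) follows.

**One round.** Given a list $B$ of size $b$, put $\lambda=\lceil16b^{1/(2K)}\rceil$ and give each action weight $1$. Perform $4K$ steps on fresh data sets. At each step, take $q$ proportional to the current weights, and afterwards multiply the weight of every flagged action by $\lambda/4$. Return the union $B'\subseteq B$ of the $4K$ sets $S$. Then

$$|B'|\le68K\,b^{1/(2K)}. \tag{8}$$

By (6), each step multiplies the total weight by less than $2$. The final total is therefore less than $2^{4K}b\le(\lambda/4)^{2K}$. Consequently, *every* action is flagged fewer than $2K$ times.

Let $a$ minimize $L(\theta,\cdot)$ over $B$. If $F_{B'}(\theta)>F_B(\theta)+2\epsilon$, then the event in (7) occurs at every step at which $a$ is not flagged, and hence at least $2K$ times. The bound (7) holds conditionally on all earlier steps, so

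$$\mathbb P_\theta\{F_{B'}(\theta)>F_B(\theta)+2\epsilon\}\le\binom{4K}{2K}(6\delta)^{2K}\le(24\delta)^{2K}. \tag{9}$$

**The rule.** Starting from $A$, perform $J-1$ rounds. By (8), the size $b$ of the resulting list satisfies

$$\log_2b\le\tfrac43\log_2(68K)+(2K)^{-(J-1)}\log_2M\le\tfrac43\log_2(68K)+1.$$

Since $K\ge2$, this implies $b\le7^{2K}$.

In a final stage, use $4K$ further data sets. For each remaining action $a$, compute the lower median of the $4K$ values of $\hat F_{\{a\}}$, and let $\hat a$ have the smallest median. A median errs by more than $\epsilon$ with probability at most $(4\delta)^{2K}$. By a union bound, $L(\theta,\hat a)$ exceeds the best loss on the list by more than $2\epsilon$ with probability at most $(28\delta)^{2K}$.

The regret is thus a sum of $J$ nonnegative increments, each of which exceeds $2\epsilon$ with probability at most $(28\delta)^{2K}$. This proves (2).

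For (3), let $v=\max_S\mathbb E_\theta|\hat F_S-F_S(\theta)|$. Then $\delta\le v/\epsilon$ for every $\epsilon>0$, so each increment has expectation at most

$$\int_0^\infty\min\{1,(56v/x)^{2K}\}\,dx=56v\cdot\frac{2K}{2K-1}\le75v.\qquad\square$$

### 3.2 Proof of Theorem 2

Each $F_S$ is 1-Lipschitz, so the estimator $F_S(\hat\theta)$ shows that $\mathsf V\le\mathsf E_1$. Since $F_A\le\eta$, the rest of (i) follows from (3). The lower bound in (ii) follows in the same way from Theorem 5, applied to $F=\rho(\cdot,\operatorname{supp}\mu_0)$.

Now let $s>s^*$. Any two nonempty subsets of $\Theta$ at distance at least $2s$ satisfy the hypothesis of Theorem 6 with $\beta=1/2$. Average the resulting test over 48 data sets and threshold it in the middle of the gap. By Hoeffding's inequality, this distinguishes the two subsets with error probability at most $e^{-6}$.

We convert these tests into an estimator of $F_S$. Draw $u$ uniformly from $\{0,\dots,99\}$, and define the classes

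$$\Theta_j=\Big\{\theta:\ u+100j<\Big\lfloor\frac{F_S(\theta)}{2s}\Big\rfloor<u+100(j+1)\Big\},\qquad j\in\mathbb Z.$$

Because $F_S$ is bounded, only finitely many classes are nonempty, and we keep only those. If there are none, output $0$. Distinct classes are at distance at least $2s$, and a fixed $\theta$ belongs to some class with probability $0.99$.

For every coloring of the classes with two colors, use the test above to guess the color of $\theta$, always on the same 48 data sets. A constant coloring needs no test. Select the class whose color agrees with the guess for the largest fraction of colorings.

Suppose that $\theta\in\Theta_j$ and that fewer than a quarter of the guesses are wrong. Then class $j$ has agreement above $3/4$. Any other class shares its color in exactly half of the colorings, so its agreement is below $3/4$. By Markov's inequality, the wrong class is therefore selected with probability at most $4e^{-6}<0.01$.

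On each class, $F_S$ ranges over an interval of length at most $198s$. Reporting the midpoint for the selected class gives

$$\sup_\theta\mathbb P_\theta\{|\hat F_S-F_S(\theta)|>100s\}\le0.02.$$

Apply (2) with $\epsilon=100s$, treating each block of 48 data sets as one data set. Since $(28\cdot0.02)^2<e^{-1}$, we obtain (5). $\square$

### 3.3 Proof of Theorem 3

An action will be rewarded according to the logarithm of the number of leading zeros of its hash under an unknown linear map. As in probabilistic counting [6], the best reward in a set is usually predictable from the size of the set. The data will let us handle the exceptional sets without revealing a good action.

**Construction.** All linear algebra is over $\mathbb F_2$. Put

$$d_k=2h(20t)^k\quad(1\le k\le h),\qquad d=d_h,\qquad N=8td,\qquad M=2^{d+5},\qquad \Lambda=2^{3d+12}. \tag{10}$$

Then $d_1\ge80$ and $\log_2M\le(80t)^h$. For nonempty $S\subseteq\mathbb F_2^N$, write $\chi_S(x)=|S|^{-1}\sum_{a\in S}(-1)^{x\cdot a}$.

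Lemma A.1 provides a set $A$ of $M$ distinct nonzero vectors in $\mathbb F_2^N$ such that, for all $k\le h$ and $S\subseteq A$,

$$|S|>2^{4d_k}\quad\Longrightarrow\quad\#\{x:\chi_S(x)\le-2^{-d_k}\}<\Lambda. \tag{11}$$

The parameter is a matrix $X\in\mathbb F_2^{d\times N}$, and $X_k$ denotes its first $d_k$ rows. The loss is

$$L(X,a)=-\#\{k\le h:X_ka=0\}.$$

A data set consists of independent uniformly random matrices $G\in\mathbb F_2^{N\times6d}$ and $H_k\in\mathbb F_2^{5d_{k-1}\times d_k}$, $2\le k\le h$, together with the products $XG$ and $H_kX_k$.

**Estimating the values.** Fix $X$, a nonempty $S\subseteq A$, and $1\le k<h$. We describe a test that accepts if $S$ meets $\ker X_{k+1}$ and rejects if $S$ misses $\ker X_k$. For the moment, give it access to $X$.

Start with $S'=S$. While $|S'|>2^{4d_k}$, examine in a fixed order the vectors $x$ with $\chi_{S'}(x)\le-2^{-d_k}$.

- If one of them lies in the row space of $X_k$, take the first such $x$, replace $S'$ by $S'\cap x^\perp$, and repeat.
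- If none does, accept.

Once $|S'|\le2^{4d_k}$, accept if and only if some $a\in S'$ has $X_{k+1}a=0$.

The set $S'$ always contains $S\cap\ker X_k$, so the test accepts whenever $S$ meets $\ker X_{k+1}$. If it accepts in the last phase, then $S$ clearly meets $\ker X_k$. The same holds if it accepts inside the loop, because then

$$\frac{|S'\cap\ker X_k|}{|S'|}=2^{-d_k}\sum_{y\in\mathbb F_2^{d_k}}\chi_{S'}(X_k^\top y)\ge2^{-d_k}\big(1-(2^{d_k}-1)2^{-d_k}\big)>0.$$

Each selected $x$ is not orthogonal to the current $S'$, so it is linearly independent of those selected before. By (11), the test therefore makes at most $(d+1)\Lambda$ row space queries.

We now answer the queries from the data. Declare $x$ to be in the row space of $X_k$ if $x^\top G$ is in the row space of $X_kG$. Declare $X_{k+1}a=0$ if $H_{k+1}X_{k+1}a=0$. For a fixed query, the error probabilities are at most $2^{-5d}$ and $2^{-5d_k}$, respectively.

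The queries of the error-free run are determined by $(X,S,k)$. Hence the actual run differs from it with probability at most

$$(d+1)\Lambda2^{-5d}+2^{-d_k}\le2\cdot2^{-d_1}.$$

If all $h-1$ tests run without error, the number that accept is within $1$ of $-F_S(X)$. In any case it is within $h$. Thus $\mathsf V\le1+2h^22^{-d_1}\le2$.

**Finding an action.** Let $X$ be uniform. Collect the columns of the $t$ matrices $G$ into a matrix $\mathbf G$. Collect the rows of all the matrices $H_k$, padded with zeros to length $d$, into a matrix $\mathbf H$. The data are then $(\mathbf G,\mathbf H,X\mathbf G,\mathbf HX)$.

The column space of $\mathbf G$ meets $A$ with probability at most $M2^{6td-N}\le2^{5-d}$.

Next consider a nonempty sum of rows of $\mathbf H$ whose highest level is $k$. It is uniform on $\mathbb F_2^{d_k}\times\{0\}$, and there are at most $2^{10td_{k-1}}=2^{d_k/2}$ such sums. So the first coordinate vector lies in the row space of $\mathbf H$ with probability at most $\sum_k2^{-d_k/2}$.

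With probability at least $15/16$, neither event occurs. In that case, condition on the data and on the output $\hat a$. There are vectors $y,z$ with

$$\mathbf Hy=0,\qquad y_1=1,\qquad z^\top\mathbf G=0,\qquad z\cdot\hat a=1.$$

The bijection $X\mapsto X+yz^\top$ preserves the data and flips the first coordinate of $X\hat a$. That coordinate is therefore conditionally uniform. Hence $L(X,\hat a)=0$ with overall probability at least $15/32$.

On the other hand, the vectors $Xa$, $a\in A$, are uniform and pairwise independent. By Chebyshev's inequality, $F_A(X)=-h$ except with probability at most $2^d/M=1/32$. The regret thus equals $h$ with probability at least $7/16$, which gives $\mathsf R_t\ge h/3$. $\square$

### 3.4 Proof of Theorem 4

By the triangle inequality, the empirical estimator has risk at most $\mathsf U_n+\mathsf U_m$. Averaging over subsamples of size $n$ shows that $\mathsf U_m\le\mathsf U_n$, which gives the upper bound.

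For the lower bound, we thin a prior along a chaining tree. The thinning shrinks the set of relevant witness functions while barely changing the law of the data. It is a multiscale form of Wyner's soft covering argument [24].

**A hard configuration.** Let $\pi$ be the uniform law on $\{-1,1\}^n$, and put

$$W_n=\sup_{(x_i,x_i')_{i\le n}}\mathbb E_{\theta\sim\pi}\sup_{f\in\mathcal F}\Big|\sum_{i=1}^n\theta_i\big(f(x_i)-f(x_i')\big)\Big|.$$

Symmetrization gives $n\mathsf U_n\le W_n$, so we may assume $W_n>0$. The sequence $W_n$ is nondecreasing and subadditive.

Choose pairs $(x_i,x_i')$ and finitely many functions in $\mathcal F$ so that the set $T$ of vectors $\pm(f(x_i)-f(x_i'))_{i\le n}$ satisfies

$$\mathbb E_\pi h_T(\theta)\ge W_n/2,\qquad\text{where } h_T(z)=\max_{v\in T}\langle v,z\rangle.$$

Let $g$ be a standard Gaussian vector in $\mathbb R^n$ and let $k_i=\lceil g_i^2\rceil$. Given $(|g_i|)_i$, let $\xi_i$ be independent sums of $k_i$ random signs. Khintchine's inequality gives $\mathbb E|\xi_i|\ge|g_i|/\sqrt2$ conditionally. The contraction principle and Jensen's inequality then yield

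$$\mathbb Eh_T(g)\le\sqrt2\,\mathbb Eh_T(\xi)\le\sqrt2\,\mathbb EW_{k_1+\dots+k_n}\le\sqrt2\,(1+\mathbb Ek_1)W_n\le5W_n.$$

By Theorem A.2, there are nested partitions $\mathcal A_k$ of $T$ with $\mathcal A_0=\{T\}$, $|\mathcal A_k|\le2^{2^k}$ and

$$\max_{v\in T}\sum_{k\ge0}2^{k/2}\Delta_k(v)\le CW_n, \tag{12}$$

where $\Delta_k(v)$ is the diameter of the cell of $\mathcal A_k$ containing $v$. We may assume that some $\mathcal A_{k_*}$ consists of singletons. Let $\Delta$ be the diameter of $T$, and let $\sigma,\kappa\in(0,10^{-3})$ be absolute constants chosen below.

Suppose first that $\Delta\ge\kappa W_n$. Then $|f(x_i)-f(x_i')|\ge\Delta/(2\sqrt n)$ for some $f$ and $i$. Let $Q$ be uniform on these two points, and compare $P=Q$ with the law that gives $x_i$ mass $1/2+1/(8\sqrt n)$. Pinsker's inequality and Theorem 5 give $\mathsf M_{n,m}(\{f\})\ge\Delta/(128n)$, as required. From now on, assume $\Delta<\kappa W_n$.

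**The submodel.** For $\theta\in\{-1,1\}^n$, let

$$P_\theta=\frac1{2n}\sum_{i=1}^n\big[(1+\sigma\theta_i)\delta_{x_i}+(1-\sigma\theta_i)\delta_{x_i'}\big],$$

and let $Q$ be given by the same formula with $\theta=0$. For $S\subseteq T$, let $\mathcal G_S$ contain one function for each vector of $S$. Then

$$\gamma_{\mathcal G_S}(P_\theta,Q)=\frac\sigma{2n}\max_{v\in S}|\langle v,\theta\rangle|. \tag{13}$$

To draw from $P_\theta$, pick $i$ uniformly. With probability $\sigma$, choose between $x_i$ and $x_i'$ according to $\theta_i$. Otherwise choose by a fair coin.

In $n$ draws, the number of consultations of $\theta$ is binomial, and it is stochastically dominated by a Poisson variable of mean $-n\log(1-\sigma)$. Add dummy consultations at uniform indices to make the number Poisson. Each coordinate is then consulted independently with probability $\sigma$. The sample can therefore be simulated from an observation $Y$ that reveals each $\theta_i$ independently with probability $\sigma$.

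Let $p_\theta$ be the density of $Y$ given $\theta$, relative to its law when $\theta\sim\pi$. Norms and inner products of densities refer to that law. We have $\langle p_\theta,p_{\theta'}\rangle=\prod_i(1+\sigma\theta_i\theta_i')$. By Theorem A.3, the average $p_E$ of $p_\theta$ over a nonempty set $E$ satisfies

$$\|p_E\|_2^2\le\pi(E)^{-2\sigma}. \tag{14}$$

**Thinning.** Let $v(\theta)\in T$ attain $h_T(\theta)$. Call the nonempty preimages under $v$ of the cells of $\mathcal A_k$ the *blocks of level $k$*. Put $r_k=10^6\,4^k\,2^{2\sigma2^k}$ and $\nu_0=\pi$.

For $k=1,\dots,k_*$, obtain the measure $\nu_k$ from $\nu_{k-1}$ as follows. Keep each block $E$ of level $k$ independently with probability $q_E=\min\{1,r_k\nu_{k-1}(E)\}$. Multiply the measure by $1/q_E$ on a kept block, and set it to zero on the other blocks.

Then $\mathbb E\nu_k=\pi$, and the expected number of blocks kept at level $k$ is at most $r_k$. Moreover, $\nu_{k-1}$ is proportional to $\pi$ on each block of level $k$. Writing $p^k=\int p_\theta\,d\nu_k$, independence and (14) give

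$$\mathbb E\|p^k-p^{k-1}\|_2^2=\mathbb E\sum_{E:\,q_E>0}\Big(\frac1{q_E}-1\Big)\nu_{k-1}(E)^2\|p_E\|_2^2\le\frac1{r_k}\sum_E\pi(E)^{1-2\sigma}\le10^{-6}4^{-k}.$$

The last step uses concavity and the bound $2^{2^k}$ on the number of blocks. Consequently $\mathbb E\|p^{k_*}-1\|_1\le10^{-3}$.

The Efron–Stein inequality gives $\operatorname{Var}_\pi h_T\le\Delta^2$. Hence

$$\mathbb E\,\nu_{k_*}\{h_T<W_n/4\}=\pi\{h_T<W_n/4\}\le16\kappa^2\le10^{-3}.$$

By Markov's inequality, some realization $\nu=\nu_{k_*}$ keeps at most $4^kr_k$ blocks at every level $k$ and satisfies

$$\|p^{k_*}-1\|_1\le0.01,\qquad \nu\{h_T<W_n/4\}\le0.01. \tag{15}$$

In particular, its total mass is within $0.01$ of $1$. Fix this realization, let $S=v(\operatorname{supp}\nu)$, and take $\mathcal G=\mathcal G_S$.

**The two hypotheses.** Let $\mu_0=\pi$, and let $\mu_1$ be $\nu$ normalized. By (15), their data distributions are within $0.01$ in total variation. With $\mu_1$-probability at least $0.98$,

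$$\max_{v\in S}|\langle v,\theta\rangle|=h_T(\theta)\ge W_n/4.$$

To bound the same maximum under $\mu_0$, choose a representative in $S$ for every cell that meets $S$, and link it to the representative of the parent cell. There are at most $4^kr_k$ links at level $k$, and $\log(4^kr_k)\le C(\sigma2^k+k)$.

Apply Hoeffding's inequality to every link and to the root representative, and take a union bound. With $\pi$-probability at least $0.99$,

$$\max_{v\in S}|\langle v,\theta\rangle|\le C\Delta+C\max_{v\in S}\sum_{k\ge1}\big(\sqrt\sigma\,2^{k/2}+\sqrt k\big)\Delta_{k-1}(v)\le C(\sqrt\sigma+\sqrt\kappa)W_n.$$

Here we used (12) and its consequence

$$\Delta_k(v)\le\min\{\kappa,C2^{-k/2}\}W_n\le C\sqrt\kappa\,2^{-k/4}W_n.$$

Choose $\sigma$ and $\kappa$ so that $C(\sqrt\sigma+\sqrt\kappa)\le1/8$. By (13), Theorem 5 applies with $s=\sigma W_n/(32n)$. Therefore $\mathsf M_{n,m}(\mathcal G)\ge0.48s\ge c\,\mathsf U_n(\mathcal F)$. $\square$

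## 4 Discussion

Two fuzzy hypotheses are usually regarded as a tool for functionals, and many hypotheses as the tool for entire parameters. For dominated, totally bounded models, Theorem 2 shows that the first tool suffices for both tasks, up to logarithms of the entropy. For IPMs over all distributions, Theorem 4 identifies the uniform convergence rate, up to constants, as the minimax rate of the hardest subclass. It does not determine the rate of each individual IPM.

Two questions remain open. The first is whether the factor $J$ can be replaced by a constant for metric losses while keeping the number of data sets polynomial in $\log\log M$. Theorem 3 rules this out for general losses only. The second is whether a bounded number of data sets can replace $O(\log\log M)$ in Theorem 1. The Hamming cube example shows only that one is not enough.

## A Auxiliary results

**Lemma A.1.** *With the parameters in (10), there is a set $A$ of $M$ distinct nonzero vectors in $\mathbb F_2^N$ that satisfies (11).*

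*Proof.* First note that

$$\log_2N\le h\log_2(20t)+\log_2d_1\le d_1/4.$$

Fix $k$, and put $\beta=2^{-d_k}$ and $u=128(N+1)\beta^{-2}$. Let $U\subseteq\mathbb F_2^N$ have $\Lambda$ elements, and sample $x_1,\dots,x_u$ uniformly from $U$. By Hoeffding's inequality, the function $a\mapsto u^{-1}\sum_i(-1)^{x_i\cdot a}$ is uniformly within $\beta/8$ of $\chi_U$, except with probability at most $2^{N+1}e^{-(N+1)}<1$.

Fix such a tuple, and let $Z$ be the set on which this function is at most $-\beta/4$. Then

$$\{\chi_U\le-\beta/2\}\subseteq Z\subseteq\{\chi_U\le-\beta/8\}.$$

By Parseval's identity, $Z$ has density at most $64/(\Lambda\beta^2)\le1/(2M)$. Since $Z$ is determined by the tuple, at most $2^{Nu}$ sets $Z$ arise as $U$ varies.

Draw $M$ independent uniform vectors. A given $Z$ contains at least $2Nu$ of them with probability at most $2^{-2Nu}$. The union of these events over all $Z$ and $k$ has probability at most $h2^{-N}$. A zero or repeated vector occurs with probability at most $M^22^{-N}$. These two bounds sum to less than $1$, so we may fix an outcome $A$ for which none of the events occurs.

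Suppose that $S\subseteq A$ has $\chi_S\le-\beta$ on a set $U$ of size $\Lambda$. The average of $\chi_U$ over $S$ equals the average of $\chi_S$ over $U$, so it is at most $-\beta$. Since $\chi_U\ge-1$, at least a fraction $\beta/2$ of $S$ lies in $\{\chi_U\le-\beta/2\}\subseteq Z$. Therefore

$$|S|\le4Nu/\beta\le2^{10}N^2\,2^{3d_k}\le2^{4d_k},$$

which proves (11). $\square$

The next statement is the lower bound in Talagrand's majorizing measure theorem [19, Theorem 2.4.1].

**Theorem A.2.** *Let $T\subset\mathbb R^n$ be finite and let $g$ be a standard Gaussian vector. There are nested partitions $\mathcal A_k$ of $T$, with $\mathcal A_0=\{T\}$ and $|\mathcal A_k|\le2^{2^k}$, such that*

$$\max_{v\in T}\sum_{k\ge0}2^{k/2}\Delta_k(v)\le C\,\mathbb E\max_{v\in T}\langle v,g\rangle,$$

*where $\Delta_k(v)$ is the Euclidean diameter of the cell of $\mathcal A_k$ containing $v$.*

The last statement is the small-set expansion form of Bonami's inequality [16, Section 9.5].

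**Theorem A.3.** *Let $\pi$ be uniform on $\{-1,1\}^n$ and let $0\le\sigma\le1$. For every $E\subseteq\{-1,1\}^n$,*

$$\int_E\int_E\prod_{i=1}^n(1+\sigma\theta_i\theta_i')\,d\pi(\theta)\,d\pi(\theta')\le\pi(E)^{2/(1+\sigma)}.$$
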